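# Unpredictable State Memory Can Increase the Secrecy Capacity of the Degraded Finite State Multiple-Access Wiretap Channel with Delayed Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known single-letter results for Markov single-user and multiple-access channels with delayed feedback depend on the state process only through the joint law of the present state and the fed-back states. This suggests that memory which the transmitters cannot use for prediction has no value. We show that this fails for the physically degraded finite state multiple-access wiretap channel (FS-MAC-WT) with delayed state and output feedback, even when the eavesdropper is absent. For a family of four-state channels whose fed-back states are independent of the present state, we determine the secrecy sum capacity to within an additive gap that does not depend on the field size. Memory multiplies this capacity by a factor that can approach 4/3. For every irreducible aperiodic finite Markov chain that is not i.i.d., we construct a channel on which a gain persists as the delays tend to infinity. We also construct channels of memory one on which the delay still matters at any prescribed time scale. A binary example with an exact secrecy capacity region illustrates the effect of memory.

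## I. Introduction

A wireless uplink can be overheard, its quality changes with time, and its transmitters learn of these changes late. Wyner [1] gave the basic model for secure transmission in the presence of an eavesdropper. Ahlswede and Cai [2] showed that private feedback of the channel output supplies a secret key and can raise the secrecy capacity.

Time variation is commonly modeled by a Markov state that the receiver observes and feeds back with a delay. Viswanathan [3] found the capacity of the single-user channel in this setting. Basher, Shirazi and Permuter [4] found the capacity region of the multiple-access channel (MAC) with delayed state feedback. Dai, Ma and Luo [5] found the secrecy capacity of the degraded single-user wiretap channel, with and without output feedback. Dai, Ma, Xiao, Tang and Fan [6] then introduced the FS-MAC-WT with feedback delays $d_1\ge d_2$ and gave inner and outer bounds on its secrecy capacity region.

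In all of these results the state process enters only through the law of $(S_i,S_{i-d_1},S_{i-d_2})$. As the delays grow, this law tends to that of an i.i.d. process, which explains the asymptotes in the numerical example of [6]. It is natural to ask whether the true region of the degraded FS-MAC-WT behaves in the same way. *If the fed-back states say nothing about the present state, can the Markov chain be replaced by i.i.d. states?* The answer is yes for one transmitter [5]. It is also yes for two transmitters with neither output feedback nor an eavesdropper [4]. The multi-letter results of [7] on finite state MACs with feedback do not decide the question.

Related effects are known in other models. With several receivers, coherence patterns help without state information at the transmitter [8], and completely stale state information is useful [9]. Past states help a MAC whose receiver does not observe them [10]. The feedback delay matters when the inputs drive the state [11]. In the present question the state is autonomous, and a single receiver observes it and decodes both messages.

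In this paper we show that the answer is no. The results concern finite alphabets and feedback of both the state and the output.

- Theorem 1 measures the gain from memory for a family of channels with delays of at least two. The gain approaches one third of the i.i.d. sum capacity.
- Theorem 2 shows that every irreducible aperiodic chain that is not i.i.d. gives, on some channel, a gain bounded away from zero over all delays.
- Theorem 3 finds the order of the loss caused by delay on a large-alphabet channel of memory one.
- Theorem 4 gives an exact region for a binary example.

The mechanism is as follows. Output feedback makes the messages dependent given the past outputs, and the transmitters can use this dependence to correlate their inputs. This idea is due to Ozarow [12]; see [13] for discrete channels. Hekstra and Willems [14] showed that a code cannot use more dependence than it creates. Our converses apply their principle in Lagrangian form, as is done in [15]. The new observation is that state memory lets one unit of dependence serve two consecutive slots, although neither transmitter knows the state in either slot.

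Logarithms are to base 2, $h(\cdot)$ is the binary entropy function, and $\bar j=3-j$. Section II contains the definitions and the main results, Section III the binary example, and Section IV a summary. The proofs are in the appendices.

## II. Definitions and the Main Results

### A. Channel Model

The state $\{S_i\}$ is a stationary, irreducible and aperiodic Markov chain on a finite set, with stationary law $\pi$. It is not influenced by the messages or the inputs. Given the states, the channel $P_{YZ|X_1X_2S}$ is memoryless. The legitimate receiver observes $(Y_i,S_i)$ and the eavesdropper observes $(Z_i,S_i)$. The chain has *memory one* if $S_i$ is independent of $S^{i-2}$.

Every channel below has the form $Y=(T,V)$. Here $T$ depends on the inputs and the state, and $V$ consists of $\lceil\log|\mathcal T|\rceil+1$ uniform bits, independent of everything else. The output $Z$ is obtained by passing $T$ through an arbitrary memoryless channel. Thus the wiretap channel is physically degraded. **All the theorems hold for every such eavesdropper**, from $Z=T$ to a constant $Z$, so only $T$ needs to be specified.

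Let $q$ be prime and $m\ge1$. On $\mathcal A=\mathbb F_q^m\times\mathbb F_q$ define
$$\phi\big((a,a_0),(b,b_0)\big)=\langle a,b\rangle+a_0+b_0 .$$
The channels of this section are built from two devices, each with its own inputs.

- A *probe* has inputs $Q_1,Q_2\in\mathcal A$ and output $\phi(Q_1,Q_2)$.
- A *port* has inputs $A_1,A_2\in\mathcal A$. They *collide* if $\phi(A_1,A_2)\neq0$. Put $(\hat A_1,\hat A_2)=(0,0)$ if they collide, and $(\hat A_1,\hat A_2)=(A_1,A_2)$ otherwise. When the port *hears* transmitter $j$, it outputs $\hat A_j$.

Note that $\phi(\hat A_1,\hat A_2)=0$ in all cases.

### B. Code Description

We use the codes of [6]. The messages $W_1,W_2$ are independent and uniform, with rates $R_1,R_2$. For delays $d_1\ge d_2\ge1$, the input $X_{j,i}$ is a function of $W_j$, $S^{i-d_j}$, $Y^{i-d_j}$ and private randomness. The receiver estimates both messages from $(Y^N,S^N)$. A rate pair is achievable if the error probability and $\frac1N I(W_1,W_2;Z^N,S^N)$ can be made to tend to zero.

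Let $\mathcal C_{sf}(d_1,d_2)$ be the closure of the set of achievable pairs, and let $C(d_1,d_2)$ be its largest sum rate. We write $C^{\rm iid}(d_1,d_2)$ for the same quantity when the states are i.i.d. with law $\pi$.

If the chain has memory one and $d_2\ge2$, then $S_i$ is independent of everything that the two transmitters know at time $i$.

### C. Main Results

For $0\le u\le1$, define the *polling chain* $S_i=(\zeta_i,\xi_i)\in\{1,2\}^2$ as follows. The pairs $(\xi_i,\zeta_{i+1})$ are i.i.d., both coordinates are uniform, and
$$\Pr\{\zeta_{i+1}\ne\xi_i\}=\frac{1+u}{2}.\tag{2.1}$$
For every $u$ this is a Markov chain of memory one with uniform stationary law. It is i.i.d. when $u=0$.

**Theorem 1.** Let the state be the polling chain. Let each slot contain one probe, a left port that hears transmitter $\zeta_i$, and a right port that hears transmitter $\xi_i$. Then for all $d_1\ge d_2\ge2$,
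$$0\le C(d_1,d_2)-\Big(2+\frac{m(3+u)}2\Big)\log q\le 3m+6 .\tag{2.2}$$

*Proof:* A probe output tells the transmitters how to turn their probe inputs into a pair that does not collide. They send this pair on the right port of one slot and on the left port of the next. The converse combines dependence balance with an entropy inequality for pairs that do not collide. The details are in Appendix B. ∎

The ratio of the capacities at $u=1$ and $u=0$ tends to $4/3$ as $q\to\infty$ and then $m\to\infty$. For $d_1=d_2\ge2$, neither the channel law nor the law of $(S_i,S_{i-d_1},S_{i-d_2})$ depends on $u$. Taking $q$ large gives the following.

**Corollary 1.** On the class of physically degraded channels, $\mathcal C_{sf}$ is not determined by the channel law and the law of $(S_i,S_{i-d_1},S_{i-d_2})$. The same holds on the class of channels without an eavesdropper.

Hence no expression of the type used in [3]–[6] can describe this region, whatever auxiliary random variables it contains. The next theorem shows that the effect does not need a special chain.

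**Theorem 2.** For every irreducible aperiodic finite Markov chain that is not i.i.d., there is a channel driven by it for which
$$\inf_{d_1\ge d_2\ge1}C(d_1,d_2)>\sup_{d_1\ge d_2\ge1}C^{\rm iid}(d_1,d_2).$$

*Proof:* See Appendix C. ∎

One might still expect the delay to stop mattering once it exceeds the memory. To test this, let the two transmitters see the same erasure pattern with a lag of one slot.

**Theorem 3.** Let $0<\epsilon\le1/64$, let $\{\omega_i\}$ be i.i.d. Bernoulli$(\epsilon)$, and let $S_i=(\omega_{i-1},\omega_i)$. Let each slot contain one probe and one port, with $m=1$. If $\omega_i=1$, the probe output of slot $i$ is delivered and the port hears transmitter 1. If $\omega_{i-1}=1$, the port hears transmitter 2. The output $T_i$ contains nothing else. Then for all $d_1\ge d_2\ge2$,
$$(4-6\theta)\log q\le\frac{C(d_1,d_2)}{\epsilon}\le\Big(4-\frac{\theta}{80}\Big)\log q+7,\qquad \theta=\min\{d_1\epsilon,\sqrt\epsilon\}.\tag{2.3}$$

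*Proof:* To save dependence, a good code must keep its port inputs nearly unchanged from slot to slot. It then repeats symbols that have already been heard, until the slower feedback link reports this. The details are in Appendix D. ∎

For large $q$, the relative loss is therefore of order $d_1\epsilon$ until $d_1$ reaches $\epsilon^{-1/2}$, although the chain has memory one. For example, given any $d\ge2$, the choice $\epsilon=(500d)^{-2}$ and a large $q$ give $C(d,d)>C(500d,2)$.

## III. Binary Example

### A. Capacity Results on the Binary Case

The effect of memory also occurs with small alphabets. Use the polling chain and the slot layout of Theorem 1, with the following devices.

- The probe has input bits $Q_1,Q_2$. Its output is $Q_1\oplus Q_2\oplus E$, where $E$ is Bernoulli$(1/3)$.
- In each port, transmitter $j$ sends two bits $(A_j,B_j)$. A port that hears transmitter $j$ outputs
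$$\big(A_j,\ B_{\bar j}\oplus(A_1\oplus A_2)E'\big),\tag{3.1}$$
where $E'$ is a uniform bit.

All noise bits are independent. Thus the bit $B_{\bar j}$ gets through when $A_1=A_2$ and is replaced by noise otherwise.

**Theorem 4.** For this channel and all $d_1\ge d_2\ge2$:

1. If $u=1$, then $\mathcal C_{sf}(d_1,d_2)=[0,5/3]\times[0,5/3]$.
2. If $u=0$, then
$$C(d_1,d_2)\le3\log(1+2^{2/3})-1+\tfrac52\big(\tfrac53-\log3\big)<3.32 .\tag{3.2}$$

*Proof:* See Appendix E. ∎

### B. Numerical Results

The table lists the secrecy sum capacity, or bounds on it, in bits per slot. The entries hold for all delays $d_1\ge d_2\ge2$.

| Channel | $u=0$ (i.i.d.) | $u=1$ |
|---|---|---|
| Binary example | at most 3.3188 | exactly $10/3$ |
| Theorem 1 with $m=10$, $q=2^{61}-1$ | between 1036 and 1073 | between 1341 and 1378 |

In each row the two columns have the same channel law and the same stationary law. The fed-back states are independent of the present state in every entry.

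## IV. Summary

With two transmitters and output feedback, the secrecy capacity region of a degraded finite state channel can depend on memory that is useless for prediction. It can also depend on delays much longer than that memory. Both effects come from the limited supply of dependence between the transmitters, and neither needs an eavesdropper.

The channels here were constructed to show these effects. We have not determined whether they occur in the Gaussian fading example of [6].

The largest possible gain is also open. Suppose that there is no eavesdropper, the memory is one and $d_2\ge2$. Then $R_j\le\max_{P_{X_1X_2}}I(X_j;Y|X_{\bar j},S)$, and transmitter $j$ alone achieves this rate with i.i.d. states. Together with Theorem 1, this places the supremum of $C/C^{\rm iid}$ over such channels between $4/3$ and $2$.

## Appendix A: Basic Lemmas

### A. Equivocation analysis

The following is the key argument of [2] in a simple case.

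**Lemma 1.** For the channels of this paper, $\mathcal C_{sf}$ equals the capacity region, without secrecy, of the channel with output $T$ and delayed feedback of $(S,T)$. That region is achieved by deterministic encoders.

*Proof:* Given any code, fix the sequence $V^N$ and the private randomness at values that do not increase the error probability. This gives a deterministic code for the channel with output $T$.

Conversely, use a reliable code for that channel in many consecutive blocks. Precede them by one idle block and separate the blocks by $d_1$ idle slots. In each block, encrypt the two messages by one-time pads, using disjoint bits of $V$ from the previous block. There are enough bits because $R_1+R_2\le\log|\mathcal T|$.

The ciphertexts are uniform and independent of the messages. The eavesdropper's observations are generated from the ciphertexts and independent randomness, so the leakage is zero. Let the block length, and then the number of blocks, tend to infinity. ∎

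From now on we consider only the output $T$, and in the converses only deterministic encoders.

### B. Encoding and decoding schemes

Consider a channel built from the devices of Section II. Suppose that probe outputs are delivered at asymptotic rate $\gamma$ per slot, independently of the inputs. A *schedule* assigns an index to each port in each slot, using only states known to both transmitters. An index is *heard from* $j$ if some port carrying it hears transmitter $j$.

**Lemma 2.** Suppose that in $N$ slots, with probability tending to one:

- a schedule uses $(n+o(1))N$ indices, where $n\le\gamma$;
- all but $o(N)$ of them are heard from some transmitter;
- $(n_j+o(1))N$ of them are heard from $j$, for $j=1,2$.

Then the pair $R_j=(n+mn_j)\log q$, $j=1,2$, lies in $\mathcal C_{sf}$.

*Proof:* Draw all codewords independently and uniformly from $\mathcal A^N$. Use blocks of $N$ slots, separated by $d_1$ idle slots. In each block the transmitters send new codewords on the probes. Each delivered output $o=\phi(Q_1,Q_2)$ yields the pair
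$$A_1=Q_1,\qquad A_2=Q_2-(0,o),$$
which does not collide. In the next block these pairs are attached to the indices and sent on the ports according to the schedule. Any shortfall of pairs is $o(N)$ and is filled with zeros.

The receiver learns $o$, and it learns $Q_j$ whenever the index is heard from $j$. It looks for the unique pair of codewords consistent with these observations. The pattern of observations is independent of the codewords.

Suppose that only the codeword of transmitter $j$ is wrong. It passes the test at an index with probability $q^{-(m+1)}$ if the index is heard from $j$, and with probability $q^{-1}$ otherwise. So it passes all tests with probability at most $q^{-N(n+mn_j-o(1))}$.

Suppose that both codewords are wrong. They pass with probability $q^{-(m+2)}$ at an index heard from exactly one transmitter, and $q^{-(2m+2)}$ at an index heard from both. The total probability is at most $q^{-N(2n+mn_1+mn_2-o(1))}$. The union bound completes the proof. ∎

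### C. Dependence balance

Let $\Omega$ consist of all the states and of any further coins that decide what is delivered or heard. It is independent of the messages. **In the converses, all information quantities are conditioned on $\Omega$.**

We reveal random variables $O_1,O_2,\dots$ in steps, so that together with $\Omega$ they determine $T^N$. For a step that reveals $O$ after the past $G$, define its *flow* and its *cost* by
$$F=I(W_1;O|W_2,G)+I(W_2;O|W_1,G),$$
$$c=I(W_1;W_2|G)-I(W_1;W_2|G,O).$$
The next lemma is the dependence balance argument of [14].

**Lemma 3.** For reliable codes, summing over all steps gives
$$N(R_1+R_2)\le\sum F+o(N),\qquad \sum c\le0 .$$
Moreover:

1. If $I(W_1,W_2;O|G)\le t$, then $F\le2t$ and $c\ge-t$.
2. If $W_{\bar j}\to(W_j,G)\to O$, then $F=I(W_j;O|W_{\bar j},G)$ and $c=I(W_{\bar j};O|G)$.

*Proof:* The first inequality is Fano's inequality for each message given the other. The costs telescope, and the messages are initially independent, which gives the second. The chain rule gives $c=I(W_1,W_2;O|G)-F$. Statements 1 and 2 follow from this identity and the definition of $F$. ∎

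In particular, $N(R_1+R_2)\le\sum(F-\lambda c)+o(N)$ for every $\lambda\ge0$.

We use two conventions. First, the *flag* of a port is the bit that says whether its inputs collide. Once the flag and the feedback used by the encoders belong to $G$, each $\hat A_j$ is a function of $(W_j,G)$.

Second, we call part of $\Omega$ *fresh* if it is independent of the messages, of $G$, of the inputs concerned, and of the part of $\Omega$ on which these depend. Conditioning on a fresh variable leaves the joint law of those variables unchanged. We may therefore average over its values with that law held fixed.

### D. An inequality for pairs that do not collide

Put $\Gamma=m\log q+m+2$.

**Lemma 4.** If $\phi(A_1,A_2)=0$ almost surely, then
$$H(A_1|A_2)+H(A_2|A_1)\le\Gamma+m\,I(A_1;A_2).\tag{A1}$$
The same holds with every term conditioned on a further random variable.

*Proof:* We combine the usual spectral estimate for incidence graphs (compare [16]) with the duality between norm and entropy inequalities [17].

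Let $M$ be the indicator matrix of $\{\phi=0\}$ and let $\mathbf 1$ be the all-ones matrix. With $\chi(x)=e^{2\pi\mathrm i x/q}$,
$$M=\tfrac1q\mathbf 1+M_0,\qquad M_0=\sum_{t\ne0}\Phi_t\otimes v_tv_t^{\mathsf T},$$
where $\Phi_t=[\chi(t\langle a,b\rangle)]_{a,b}$ and $v_t=q^{-1/2}[\chi(ta_0)]_{a_0}$.

Each $\Phi_t$ has norm $q^{m/2}$ and the $v_t$ are orthonormal, so $\|M_0\|_{2\to2}=q^{m/2}$. The entries of $M_0$ have modulus at most 1, so $\|M_0\|_{1\to\infty}\le1$.

Let $r=(m+2)/(m+1)$, with conjugate exponent $r'=m+2$. Riesz–Thorin interpolation with parameter $2/(m+2)$ gives $\|M_0\|_{r\to r'}\le q^{m/(m+2)}$. Also
$$\|\mathbf 1/q\|_{r\to r'}=q^{-1}|\mathcal A|^{2/r'}=q^{m/(m+2)} .$$

Take $f=P_{A_1}^{1/r}$ and $g=P_{A_2}^{1/r}$, which have unit $\ell^r$ norm. By Jensen's inequality,
$$H(A_1,A_2)-\frac{H(A_1)+H(A_2)}r=\mathbb E\log\frac{f(A_1)g(A_2)}{P_{A_1A_2}(A_1,A_2)}\le\log f^{\mathsf T}Mg\le1+\frac{m\log q}{m+2}.$$
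Multiplying by $m+2$ gives (A1). The conditional form follows by averaging. ∎

## Appendix B: Proof of Theorem 1

Let *round* $i$ consist of the probe and the right port of slot $i$, together with the left port of slot $i+1$. We add an idle slot at each end of the code, so that all rounds are complete.

### A. Achievability

Give the two ports of a round the same index, and use a new index in every round. An index fails to be heard from $j$ with probability $(1-u)/4$. Lemma 2 applies with $\gamma=n=1$ and $n_j=(3+u)/4$. This gives the lower bound in (2.2).

### B. Converse

Since $d_2\ge2$, the inputs of transmitter $j$ in round $i$ are functions of $W_j$ and the earlier rounds. We reveal each round in three steps:

1. the two flags and the probe output;
2. the output of the right port;
3. the output of the left port.

Put $\lambda=m(1+u)/2$. By Lemma 3, the first step satisfies
$$F-\lambda c\le(2+\lambda)(\log q+2).\tag{B1}$$

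After the first step, $(\xi_i,\zeta_{i+1})$ is fresh. We suppress the conditioning on the past at this point. Write $A_j$ and $A_j'$ for the symbols $\hat A_j$ of the right and left ports. Both are now functions of $W_j$.

**The right port.** By Lemma 3, its cost is
$$c_R=\tfrac12\big[I(A_1;W_2)+I(A_2;W_1)\big]\ge I(A_1;A_2).$$
By Lemma 4, its flow satisfies
$$F_R=\tfrac12\big[H(A_1|W_2)+H(A_2|W_1)\big]\le\tfrac12(\Gamma+mc_R).\tag{B2}$$

**The left port.** Define
$$\alpha=H(A_1'|W_2),\qquad \beta=H(A_2'|W_1),$$
$$\alpha^*=H(A_1'|W_2,A_1),\qquad \beta^*=H(A_2'|W_1,A_2).$$
Let $J_j=I(A_1';A_2'|A_j)$ and $J=(J_1+J_2)/2$.

If the right port heard $j$, the left port costs at least $J_j$, whichever transmitter it hears. Hence $c_L\ge J$. By (2.1), its flow is
$$F_L=\frac{1+u}4(\alpha+\beta)+\frac{1-u}4(\alpha^*+\beta^*).\tag{B3}$$

Apply Lemma 4 to $(A_1',A_2')$, first given $A_1$ and then given $A_2$. This yields
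$$\alpha^*+\beta\le\Gamma+mJ_1,\qquad \alpha+\beta^*\le\Gamma+mJ_2 .\tag{B4}$$
Next, for $j=1,2$,
$$I(A_1';A_2')\le I(A_j,A_j';A_{\bar j}')\le I(A_j;W_{\bar j})+J_j .$$
Averaging over $j$ and applying Lemma 4 once more gives
$$\alpha+\beta\le\Gamma+m(c_R+J).\tag{B5}$$

Give weight $(1-u)/4$ to each inequality in (B4) and weight $u/2$ to (B5). By (B3), their sum is
$$F_L\le\tfrac12(\Gamma+mJ+umc_R).$$
With (B2) and $J\le c_L$, we obtain $F_R+F_L-\lambda(c_R+c_L)\le\Gamma$.

Add (B1) and sum over the rounds. Since $\lambda\le m$,
$$C\le\Gamma+(2+\lambda)(\log q+2)\le(m+2+\lambda)\log q+3m+6 .$$
This is the upper bound in (2.2). ∎

## Appendix C: Proof of Theorem 2

Since the chain is not i.i.d., there are states $s,s'$ with
$$u:=\Pr\{S_1=s,S_2=s'\}-\pi(s)\pi(s')>0 .$$
Put $g_0(x)=1\{x=s\}-\pi(s)$ and $g_1(x)=\pi(s')-1\{x=s'\}$. Both functions take values in $[-1,1]$ and have mean zero under $\pi$. Moreover $\mathbb E[g_0(S_1)g_1(S_2)]=-u$.

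**The channel.** Take $m=1$. Each slot has one probe, whose output is delivered with probability $1/2$ according to an independent coin. Each slot also has one port, and transmitter 1 sends a mode bit $b$. The port hears transmitter 1 with probability $(1+g_b(S_i))/2$, and transmitter 2 otherwise. The output includes the identity of the transmitter heard.

**Markov states.** Divide time into pairs of slots. In each pair, use the modes 0 and 1 in that order and use a single index. This index fails to be heard from $j$ with probability $(1-u)/4$. By the ergodic theorem, Lemma 2 applies with $\gamma=n=1/2$ and $n_j=(3+u)/8$. For all delays, therefore,
$$C(d_1,d_2)\ge\frac{7+u}4\log q .$$

**I.i.d. states.** Take $\lambda=1/2$. In each slot, first reveal the mode, the flag, and the probe output if it is delivered. This step has
$$F-\lambda c\le\tfrac52\big(2+\tfrac12\log q\big).$$
Then reveal the port output. The state of the slot is fresh, so in either mode each transmitter is heard with probability $1/2$. As in (B2), this step has $F-\lambda c\le\Gamma/2=\frac12(\log q+3)$. For all delays, therefore,
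$$C^{\rm iid}(d_1,d_2)\le\tfrac74\log q+\tfrac{13}2 .$$
Any prime $q$ with $u\log q>26$ proves the theorem. ∎

## Appendix D: Proof of Theorem 3

Call $i$ a *hit* if $\omega_i=1$. A hit delivers $\hat A_{1,i}$, $\hat A_{2,i+1}$ and the probe output of slot $i$.

### A. Achievability

We give two schedules. In each, all but a bounded number of the indices are heard from both transmitters, and $n\le\gamma=\epsilon$. Lemma 2 then gives the sum rate $4n\log q$.

In the first schedule, suppose that an index is introduced in slot $a$. Let $t\ge a$ be the next hit, and introduce the next index in slot $t+d_1$. Both transmitters know of the hit by then. Since $d_1\ge2$, the old index is heard from both. The mean cycle length is $\epsilon^{-1}+d_1-1$, so $n\ge\epsilon(1-d_1\epsilon)$.

In the second schedule, each frame of $\ell=\lceil\epsilon^{-1/2}\rceil$ slots carries one index. The frame succeeds if one of its first $\ell-1$ slots is a hit. The index of a failed frame is sent again as soon as both transmitters know of the failure. Then
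$$n=\frac{1-(1-\epsilon)^{\ell-1}}{\ell}\ge\epsilon\Big(1-\frac1\ell\Big)\Big(1-\frac{(\ell-2)\epsilon}2\Big)\ge\epsilon\Big(1-\frac32\sqrt\epsilon\Big).$$
The better of the two schedules gives the lower bound in (2.3).

### B. Converse

We measure information in units of $\log q$ and put $\eta=1/\log q$. A bar denotes an average over $i$. We omit boundary and Fano terms that vanish as $N\to\infty$.

If $i$ is a hit, round $i$ reveals, in this order, the flags of slots $i$ and $i+1$, then $\hat A_{1,i}$, then $\hat A_{2,i+1}$, and then the probe output. Otherwise it reveals nothing.

Let $G_i$ be the past before round $i$, and let $G_i^+$ be $G_i$ together with these two flags. The inputs of transmitter $j$ in slots up to $i+d_j-1$ are functions of $(W_j,G_i)$. Relative to these variables, $\omega_i,\omega_{i+1},\dots$ are fresh. Define
$$\alpha_i=H(\hat A_{1,i}|W_2,G_i^+),\qquad \beta_i=H(\hat A_{2,i+1}|W_1,G_i^+),$$
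$$c_i=I(\hat A_{1,i};W_2|G_i^+),\qquad c_i'=I(\hat A_{2,i+1};W_1|G_i^+,\hat A_{1,i}).$$

Let $\kappa_i$ be the probability of a collision in slot $i$. Every symbol has exactly $q$ partners with which it does not collide. Hence $\alpha_i\le1-\kappa_i$ and $\beta_i\le1-\kappa_{i+1}$.

Put $\delta=2-\bar\alpha-\bar\beta$. Then $\bar\kappa$, $1-\bar\alpha$ and $1-\bar\beta$ are all at most $\delta$. Lemma 3 gives
$$\frac{R_1+R_2}{\epsilon\log q}\le4-\delta+4\eta,\qquad \bar c+\bar c'\le1+2\eta .\tag{D1}$$
It remains to bound $\delta$ from below.

**Step 1: the first symbol of a hit uses almost all the dependence.** With probability $1-\epsilon$, round $i-1$ reveals nothing. Since the flags are two bits,
$$H(\hat A_{2,i}|W_1,G_i^+)\ge(1-\epsilon)H(\hat A_{2,i}|W_1,G_{i-1})-2\eta\ge\beta_{i-1}-\epsilon-2\eta .$$
Lemma 4 for slot $i$, given $G_i^+$, says that
$$\alpha_i+H(\hat A_{2,i}|W_1,G_i^+)\le1+c_i+3\eta .$$
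Hence $\bar c\ge1-\delta-\epsilon-5\eta$. By (D1),
$$\bar c'\le\delta+\epsilon+7\eta .\tag{D2}$$

**Step 2: the input of transmitter 1 changes slowly.** Lemma 4 for slot $i+1$, given $(G_i^+,\hat A_{1,i})$, gives
$$H(\hat A_{1,i+1}|\hat A_{1,i},W_2,G_i^+)+\beta_i\le1+c_i'+3\eta .$$
Let $e_i=H(A_{1,i+1}|A_{1,i},W_2,G_i)$. Revealing the flags lowers this entropy by at most $2\eta$. Also $H(A_{1,i+1}|\hat A_{1,i+1},G_i^+)\le2\kappa_{i+1}$, because $|\mathcal A|=q^2$. Thus
$$e_i\le2\kappa_{i+1}+(1-\beta_i)+c_i'+5\eta .$$
With (D2), this gives
$$\bar e\le4\delta+\epsilon+12\eta .\tag{D3}$$

**Step 3: a hit makes the following symbols stale.** Let $k=\min\{d_1-1,\lfloor\epsilon^{-1/2}\rfloor\}$. Then $k\ge1$, $k\epsilon\le1/8$ and $k\epsilon\ge\theta/2$.

The symbols $A_{1,i},\dots,A_{1,i+k}$ are functions of $(W_1,G_i)$. For $0\le n<k$, the rounds $i,\dots,i+n-1$ reveal nothing with probability at least $1/2$. Therefore
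$$H(A_{1,i+n+1}|A_{1,i+n},W_2,G_i)\le2e_{i+n}.$$
By the chain rule, for $1\le l\le k$,
$$H(A_{1,i+l}|\hat A_{1,i},W_2,G_i^+)\le2\kappa_i+2\sum_{n=0}^{l-1}e_{i+n}.\tag{D4}$$

Fix $t$, and let $E_l$ be the event that the last hit before $t$ is $i=t-l$. The events $E_1,\dots,E_k$ are disjoint. Each has probability at least $\epsilon/2$, and $E_l$ is independent of the variables in (D4).

On $E_l$, the past $G_t^+$ contains $G_i^+$, $\hat A_{1,i}$ and the flag of slot $t$. So on this event the entropy that defines $\alpha_t$ is at most the right side of (D4). For every pattern of hits, that entropy is at most 1. Averaging over $t$ and using (D3), we obtain
$$\delta\ge1-\bar\alpha\ge\frac{k\epsilon}2\big(1-2\delta-2k\bar e\big)\ge\frac{k\epsilon}2\Big(\frac34-10k(\delta+3\eta)\Big).$$

If $10k(\delta+3\eta)\le1/4$, this gives $\delta\ge k\epsilon/4$. Otherwise $\delta+3\eta>1/(40k)\ge k\epsilon/40$. In both cases $\delta+3\eta\ge\theta/80$. Substituting in (D1) proves the upper bound in (2.3). ∎

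## Appendix E: Proof of Theorem 4

### A. Achievability for $u=1$

Transmitter $j$ has a codeword of bit pairs $(Q_{j,t},B_{j,t})$. It sends $Q_{j,t}$ on the probe of slot $t$. Let $o_t=Q_{1,t}\oplus Q_{2,t}\oplus E_t$ be the output.

On the right port of slot $t+d_1$ and the left port of the next slot, the transmitters send
$$A_1=Q_{1,t},\qquad A_2=Q_{2,t}\oplus o_t,\qquad B_j=B_{j,t}.$$
Then $A_1\oplus A_2=E_t$. The two ports hear different transmitters, so the receiver learns $Q_{1,t}$, $Q_{2,t}$ and $E_t$. If $E_t=0$, it also learns both bits $B_{j,t}$.

Each transmitter therefore has a noiseless bit and a binary erasure channel with erasure probability $1/3$. Point-to-point codes achieve $(5/3,5/3)$.

### B. Converse for $u=1$

Fano's inequality gives
$$NR_j\le\sum_iI(X_{j,i};T_i|X_{\bar j,i},S_i)+o(N),$$
where we condition only on the variables displayed. The state $S_i$ is independent of the inputs of slot $i$. The three devices have independent noises, so their contributions can be bounded separately.

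The probe contributes at most $1-h(1/3)=\frac53-\log3$. For a port, let $p=\Pr\{A_1\ne A_2\}$. It contributes at most $h(p)$ when it hears $j$, and at most $1-p$ when it hears $\bar j$. Since $h(p)+1-p\le\log3$, each port contributes at most $\frac12\log3$ on average. Hence $R_j\le5/3$.

### C. Converse for $u=0$

Apply Lemma 3 with $\lambda=1/2$, revealing the five output bits of each slot one at a time. The probe step has
$$F-\tfrac12c\le\tfrac52\big(\tfrac53-\log3\big).$$

For each port, the identity of the transmitter heard is fresh. Let $G$ be the past before this port. The first bit in (3.1) has
$$F\le\tfrac12\big[H(A_1|A_2,G)+H(A_2|A_1,G)\big],\qquad c\ge I(A_1;A_2|G).$$
Once $A_j$ is revealed, the second bit depends on the messages only through $W_{\bar j}$. It therefore has $c\ge0$ and $F\le\Pr\{A_1=A_2\}$.

So the total of $F-c/2$ over a port is at most the maximum, over laws $\nu$ of two bits, of
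$$\Psi(\nu)=\tfrac32H(A_1,A_2)-H(A_1)-H(A_2)+\Pr\{A_1=A_2\}.$$

Let $\tau=2^{2/3}$. Let $\mu$ be the law of two uniform bits that agree with probability $\tau/(1+\tau)$. Their correlation is $\rho=(\tau-1)/(\tau+1)<1/2$. With $D_j=1-H(A_j)$, direct substitution gives
$$\Psi(\nu)=\tfrac32\log(1+\tau)-\tfrac12+D_1+D_2-\tfrac32D(\nu\|\mu).\tag{E1}$$

The two-function hypercontractive inequality [18, Ch. 10] states that
$$\mathbb E_\mu[f_1(A_1)f_2(A_2)]\le\|f_1\|_{1+\rho}\|f_2\|_{1+\rho},$$
where the norms are taken under the uniform law. Choose $f_j=(2\nu_j)^{1/(1+\rho)}$, where $\nu_j$ is the $j$-th marginal of $\nu$. Both norms equal 1, so Jensen's inequality gives
$$\frac{D_1+D_2}{1+\rho}=\mathbb E_\nu\log(f_1f_2)\le D(\nu\|\mu)+\log\mathbb E_\mu[f_1f_2]\le D(\nu\|\mu).$$
Since $1+\rho<3/2$, (E1) yields $\Psi(\nu)\le\frac32\log(1+\tau)-\frac12$. Adding the two ports and the probe gives (3.2). ∎

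## References

[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, vol. 54, 1975.

[2] R. Ahlswede and N. Cai, "Transmission, identification and common randomness capacities for wire-tap channels with secure feedback from the decoder," in *General Theory of Information Transfer and Combinatorics*, LNCS 4123, Springer, 2006.

[3] H. Viswanathan, "Capacity of Markov channels with receiver CSI and delayed feedback," *IEEE Trans. Inf. Theory*, vol. 45, 1999.

[4] U. Basher, A. Shirazi and H. Permuter, "Capacity region of finite state multiple-access channel with delayed state information at the transmitters," arXiv:1101.2389.

[5] B. Dai, Z. Ma and Y. Luo, "Finite state Markov wiretap channel with delayed feedback," arXiv:1606.06418.

[6] B. Dai, Z. Ma, M. Xiao, X. Tang and P. Fan, "Secure communication over finite state multiple-access wiretap channel with delayed feedback," arXiv:1704.01238.

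[7] H. Permuter, T. Weissman and J. Chen, "Capacity region of the finite-state multiple-access channel with and without feedback," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[8] S. A. Jafar, "Blind interference alignment," *IEEE J. Sel. Topics Signal Process.*, vol. 6, 2012.

[9] M. A. Maddah-Ali and D. Tse, "Completely stale transmitter channel state information is still very useful," arXiv:1010.1499.

[10] A. Lapidoth and Y. Steinberg, "A note on multiple-access channels with strictly-causal state information," arXiv:1106.0380.

[11] B. Huleihel, O. Sabag, H. Permuter and V. Kostina, "Capacity of finite-state channels with delayed feedback," arXiv:2303.18008.

[12] L. H. Ozarow, "The capacity of the white Gaussian multiple access channel with feedback," *IEEE Trans. Inf. Theory*, vol. 30, 1984.

[13] R. Venkataramanan and S. S. Pradhan, "A new achievable rate region for the multiple-access channel with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

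[14] A. P. Hekstra and F. M. J. Willems, "Dependence balance bounds for single-output two-way channels," *IEEE Trans. Inf. Theory*, vol. 35, 1989.

[15] E. Sula, M. Gastpar and G. Kramer, "Sum-rate capacity for symmetric Gaussian multiple access channels with feedback," arXiv:1811.09525.

[16] L. A. Vinh, "The Szemerédi–Trotter type theorem and the sum-product estimate in finite fields," *European J. Combin.*, vol. 32, 2011.

[17] E. A. Carlen and D. Cordero-Erausquin, "Subadditivity of the entropy and its relation to Brascamp–Lieb type inequalities," *Geom. Funct. Anal.*, vol. 19, 2009.

[18] R. O'Donnell, *Analysis of Boolean Functions*, Cambridge University Press, 2014.
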